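# Bounded Risk-Sensitive Markov Games with Gains and Losses: The Exact Convergence Region of Value Iteration and Hardness Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bounded risk-sensitive Markov game (BRSMG), quantal level-$k$ agents evaluate the future by nested cumulative prospect theory (CPT). Tian, Sun and Tomizuka proved that value iteration converges in these games when every reward is at least $1$. That hypothesis removes losses, and hence loss aversion, from the model. We replace it by a necessary and sufficient condition. Suppose that gains range from $g$ to $G$, losses range in size from $\ell$ to $L$, and no reward is zero. Let the utility have exponents $\alpha,\beta<1$ and loss aversion $\lambda$, and let $\gamma$ be the discount factor. Then value iteration converges in every game with these rewards if and only if
$$\gamma(G+\ell)^\alpha\le \ell\qquad\text{and}\qquad \gamma\lambda(L+g)^\beta\le g .$$
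The condition does not depend on the probability weighting. Where it holds, including on its boundary, the Bellman equation has a unique solution and the iteration from zero converges geometrically. Wherever it fails, the iteration can oscillate forever, and predicting it to a fixed accuracy is PSPACE-hard. In the interior of the region we also obtain an exact value gradient iteration for inverse reward learning.

## 1 Introduction

Markov games describe agents who interact over time. People in such interactions reason about each other to a limited depth, distort probabilities, and weigh losses more heavily than gains. The BRSMG framework of Tian, Sun and Tomizuka (2021) models this behavior by combining quantal level-$k$ reasoning with CPT. Its forward and inverse algorithms rest on their Theorem 1, which states that CPT value iteration converges if all one-step rewards are at least $1$.

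However, many tasks contain real losses, such as a collision in a navigation problem. Adding a constant to all rewards does not remove the difficulty, because it changes a CPT agent's preferences. The usual proofs also break down. With both signs present, the utility is neither concave nor convex, its slope is infinite at the reference point, and the decision weights can sum to more than one.

In this work, we determine exactly which reward sets guarantee convergence. What matters is whether a continuation value can push a reward across the reference point. If it cannot, the Bellman operator is a contraction in a suitable metric, however steep it is in the maximum norm. If it can, the infinite slope acts as an amplifier, and value iteration can run any Boolean circuit in a loop.

**Contributions.**

1. We give a closed-form necessary and sufficient condition for convergence, with geometric rates that do not depend on the number of states when both gains and losses are present (Theorem 1).
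2. We show that the same condition is a computational threshold. For every reward set that violates it, predicting the long-horizon value is PSPACE-hard (Theorem 2).
3. We give a convergent iteration for the exact value gradient that allows losses and needs no smoothing (Theorem 3).

## 2 Related Work

**Bounded rationality.** The quantal level-$k$ model goes back to Stahl and Wilson (1994). Tian et al. (2021), the closest work to ours, combined it with nested CPT. Zhang and Mazumdar (2025) study value iteration for a different behavioral solution concept, the risk-averse quantal response equilibrium.

**Risk measure.** CPT is due to Tversky and Kahneman (1992). Dynamic programming with nested CPT was developed by Lin (2013) and by Lin, Jie and Marcus (2018). These works and Ramasubramanian et al. (2021) give sufficient conditions for contraction in the maximum norm. Section 6 shows that such contraction fails within our region. Borkar and Chandak (2021) analyze Q-learning with an S-shaped utility through monotone dynamics. Brihaye et al. (2025) study the complexity of a different objective, in which CPT is applied once to the final outcome.

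**Recursive utility.** For positive rewards, it is well established that subhomogeneity can replace contraction in norm (Thompson 1963; Marinacci and Montrucchio 2010; Jaśkiewicz and Nowak 2026). Part (a) of Theorem 1 applies that method and is included to complete the classification. Guo and He (2021) add a gain–loss term to a nonnegative Epstein–Zin utility and obtain a nearly necessary condition for uniqueness. We know of no earlier exact criterion for nested CPT with values of both signs.

**Techniques.** We use Hilbert's metric on an interval (Birkhoff 1957), the classical fact that concave powers shrink cross-ratios (see de Melo and van Strien 1993), and the parallel sum of Anderson and Duffin (1969). Choosing a metric to make a recursion contract is also the potential method of correlation decay (Li, Lu and Yin 2013). Our hardness proof ends with the standard dual-rail simulation by monotone gates (Goldschlager 1977; Ríos-Wilson and Theyssier 2021).

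## 3 Preliminaries

### 3.1 Classical Markov Game

A game has two agents, a finite state space $\mathcal S$, finite action sets $\mathcal A^i$, rewards $R^i(s,a,b)$, a transition map $\mathcal T(s,a,b)$, and a discount factor $\gamma\in(0,1]$. Here $a$ is the action of agent $i$ and $b$ is that of its opponent $-i$.

### 3.2 Quantal Level-k Model

A level-$0$ policy is given. For $k\ge1$, a level-$k$ agent predicts its opponent by the opponent's level-$(k-1)$ policy, written $P(b\mid s,a)$. The dependence on $a$ allows for the follower policy that Tian et al. use at level $0$. The agent computes its optimal Q-values and plays $\pi^{*,i,k}(s,a)\propto\exp Q^{*,i,k}(s,a)$.

### 3.3 Cumulative Prospect Theory

Fix $\alpha,\beta\in(0,1)$ and $\lambda>0$. Let $u(x)=x^\alpha$ for $x\ge0$ and $u(x)=-\lambda(-x)^\beta$ for $x<0$. Let $w^\pm:[0,1]\to[0,1]$ be continuous, strictly increasing and onto. We call $(\alpha,\beta,\lambda,\gamma,w^\pm)$ the *model parameters*.

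**Definition 1 (CPT value).** For a finitely valued random variable $X$, set $\mathbb{CPT}(X)=\mathcal C(u(X))$, where
$$\mathcal C(Y)=\int_0^\infty w^+(\mathbb P(Y>t))\,dt-\int_0^\infty w^-(\mathbb P(Y<-t))\,dt .$$

Suppose that outcome $j$ has probability $p_j>0$ and utility $y_j$. Rank the outcomes by utility, breaking ties arbitrarily. Then $\mathcal C(Y)=\sum_j\rho_jy_j$. The *decision weight* of a gain is $\rho_j=w^+(t+p_j)-w^+(t)$, where $t$ is the probability of the outcomes ranked above it. For a loss, one uses $w^-$ and the outcomes ranked below it. These formulas give three facts.

- **(C1)** $\mathcal C$ is continuous in $(p,y)$. It is Lipschitz, nondecreasing and positively homogeneous in $y$, and it lies between $\min_jy_j$ and $\max_jy_j$.
- **(C2)** The gain weights sum to $\rho^+=w^+(\mathbb P(\text{gain}))\le1$. The loss weights sum to $\rho^-=w^-(\mathbb P(\text{loss}))\le1$.
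- **(C3)** Let $\mu(q)=\min_\pm\min_{0\le t\le1-q}[w^\pm(t+q)-w^\pm(t)]$, which is positive for $q>0$. If $p_j\ge q$, then $\rho_j\ge\mu(q)$ in every ranking. Hence raising $y_j$ by $d$ raises $\mathcal C$ by at least $\mu(q)d$.

## 4 Bounded Risk-Sensitive Markov Games with Gains and Losses

### 4.1 Bounded Risk-Sensitive Policies

Fix an agent $i$ and a level $k$. Define
$$Q_V(s,a)=\mathbb{CPT}_{b\sim P(\cdot\mid s,a)}\big[R^i(s,a,b)+\gamma V(\mathcal T(s,a,b))\big],\qquad \mathcal BV(s)=\max_aQ_V(s,a).$$
The Bellman equation is $V=\mathcal BV$, and value iteration is $V_{m+1}=\mathcal BV_m$. When all outcomes are gains, the decision weights sum to one and this is the iteration of Tian et al.

For a decision rule $\pi:\mathcal S\to\mathcal A^i$, put $\mathcal B_\pi V(s)=Q_V(s,\pi(s))$. The nested CPT value of a policy $(\pi_0,\pi_1,\dots)$ is $\lim_m\mathcal B_{\pi_0}\cdots\mathcal B_{\pi_{m-1}}0$, when this limit exists. All these operators are continuous and order preserving. In particular, $\mathcal B^m0$ is the optimal value at horizon $m$.

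### 4.2 Policy Convergence

Let $\Lambda\subset\mathbb R$ be a nonempty compact set of permitted rewards, and write $f_r(x)=u(r+\gamma x)$. If $\Lambda$ contains both signs, put $G=\max\Lambda$ and $L=-\min\Lambda$. Let $\overline v$ be the unique positive fixed point of $f_G$, let $\underline v$ be the unique negative fixed point of $f_{-L}$, and let $I=[\underline v,\overline v]$.

**Definition 2.** The set $\Lambda$ is *one-signed* if $\Lambda\subset[0,\infty)$ or $\Lambda\subset(-\infty,0]$. It is *separated* if it contains both signs, omits $0$, and satisfies
$$\sigma_+:=\frac{\gamma(G+\ell)^\alpha}{\ell}\le1,\qquad \sigma_-:=\frac{\gamma\lambda(L+g)^\beta}{g}\le1,\tag{1}$$
where $g$ is its smallest positive element and $-\ell$ is its largest negative element.

**Theorem 1.** *Fix the model parameters. Value iteration from $V_0=0$ converges for every game with $R^i$ valued in $\Lambda$ and every prediction $P$ if and only if $\Lambda$ is one-signed or separated. More precisely:*

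**(a)** *If $\Lambda$ is one-signed, the iteration from $0$ converges to a solution of the Bellman equation. The error is $O(\alpha^m)$ for gains and $O(\beta^m)$ for losses. If also $0\notin\Lambda$, it has the same limit from every $V_0\ge0$ (gains) or $V_0\le0$ (losses).*

**(b)** *If $\Lambda$ is separated, the Bellman equation has exactly one solution $V^*\in\mathbb R^{\mathcal S}$, and the iteration converges to it from every $V_0$. This solution is the optimal nested CPT value, and a stationary greedy policy attains it. For $V_0\in I^{\mathcal S}$, and in particular for $V_0=0$,*
$$\|V_m-V^*\|_\infty\le C\theta^m\quad\text{with }\theta<1 .$$
*If $\sigma_+,\sigma_-<1$, one can take*
$$\theta=\max\Big\{\frac{\alpha}{1-(1-\alpha)\sigma_+},\ \frac{\beta}{1-(1-\beta)\sigma_-}\Big\},\qquad C=\frac{g+\ell}{4\gamma}\log\frac{(g+\ell)^2}{g\ell(1-\sigma_+)(1-\sigma_-)}.\tag{2}$$
*If $\max(\sigma_+,\sigma_-)=1$, then $C$ and $\theta$ depend only on the model parameters, on $\Lambda$, and on a lower bound for the nonzero entries of $P$.*

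**(c)** *In all other cases, there is a BRSMG with rewards in $\Lambda$ in which, at every level $k\ge1$, agent $i$'s iteration from $0$ does not converge and its Bellman equation has more than one solution.*

*Proof.* The three parts are proved in Sections A, B and C of the supplementary material. We outline the last two here.

Condition (1) says that no reward is pushed across the reference point by a continuation value in $J=(-g/\gamma,\ell/\gamma)$, and that each $f_r$ maps $J$ into itself. The maps $f_r$ shrink Hilbert distances (Lemma 1). Combining them with decision weights preserves this, even when the weights sum to more than one (Lemma 2). On the boundary of (1), we modify the metric to recover a strict contraction (Lemma 4).

In case (c), some $f_r$ has infinite slope at an interior point of $I$. We use that point to build timers and logic gates (Lemmas 5 and 6), and from them an oscillator. ∎

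Parts (a) and (b) hold for every $P$. So if each agent's reward set is one-signed or separated, induction on $k$ shows that value iteration yields the policies $\pi^{*,i,k}$ at all levels.

The hypothesis $R^i\ge1$ of Tian et al. falls under (a). They also allow $\alpha=1$. In that case, for $\gamma<1$ and nonnegative rewards and values, $\mathcal B$ is an ordinary $\gamma$-contraction.

### 4.3 Hardness Beyond the Threshold

Outside the region of Theorem 1, one might hope to find the long-horizon value by another algorithm. The next result rules out an efficient one unless P = PSPACE.

**Theorem 2.** *Fix the model parameters and a set $\Lambda$ that is neither one-signed nor separated. There are $r\in\Lambda$, $x^*\in\mathbb R$, $\delta>0$ and $N\in\mathbb N$ for which the following promise problem is PSPACE-hard.*

*The input is a game and a state $s$. Agent $i$ has one action and rewards in $\{-L,r,G\}$. Its opponent has $N$ actions and plays uniformly at every level. Decide whether $\mathcal B^m0(s)\ge x^*+\delta$ for all large $m$, or $\mathcal B^m0(s)\le x^*-\delta$ for all large $m$.*

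*Proof.* The timers and gates behind Theorem 1(c) can simulate a polynomial-space machine. The details are in Section C. ∎

For a separated $\Lambda$, by contrast, Theorem 1(b) solves any such problem with a number of iterations that does not depend on the input.

## 5 The Inverse Reward Learning Problem

Inverse learning needs the derivatives of the policies with respect to a parameter vector $\omega$. Tian et al. compute them with a smoothed maximum, for positive rewards satisfying $\alpha\gamma R_{\max}/R_{\min}^{2-\alpha}<1$. Our metrics remove both the smoothing and this restriction.

Assume that the rewards and the level-$0$ policy are $C^1$ in $\omega$, that the level-$0$ probabilities are positive, and that $w^\pm_\omega(p)$ is $C^1$ in $(\omega,p)$ for $0<p<1$. Ties can create kinks, so we use one-sided derivatives. Fix a direction $\xi$. Let $\mathcal B_t$ be the level-$k$ operator at $\omega+t\xi$, including the change in the opponent's policy, and let $V^*_t=\lim_m\mathcal B_t^m0$.

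**Theorem 3.** *Suppose that, at $\omega$, each agent's rewards are all positive, all negative, or separated with $\sigma_\pm<1$. Then at every level the values and policies have right derivatives at $t=0$. The iteration*
$$V'_{m+1}=\nabla\mathcal B(V'_m),\qquad \nabla\mathcal B(U):=\frac{d}{dt}\Big|_{t=0^+}\mathcal B_t(V_0^*+tU),$$
*converges from every start to the right derivative of $V_t^*$. In the three cases its error is $O(\alpha^m)$, $O(\beta^m)$ and $O(\theta^m)$, with $\theta$ as in (2).*

*Proof.* We use induction on $k$, so the predicted probabilities are positive and right differentiable at $t=0$.

At $V_0^*$, no outcome lies at the reference point. Near this point, each coordinate of $\mathcal BV$ is therefore a continuous selection of finitely many $C^1$ functions of $(\omega,P,V)$, one for each action and ranking. Such selections are locally Lipschitz and directionally differentiable (Scholtes 2012, Section 4.1). Hence $\nabla\mathcal B$ exists, and
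$$\mathcal B_t(V_0^*+tU)=V_0^*+t\,\nabla\mathcal B(U)+o(t).\tag{3}$$

Enlarge the reward set slightly so that it covers all small $t$. By Sections A and B, the operators $\mathcal B_t$ then contract a common metric $d$, of the form (5) below, with a common modulus $\theta'<1$. For one-signed rewards, the function $H$ in (5) is $H(x)=|x|$.

Apply this contraction to $V_0^*+tU$ and $V_0^*+t\tilde U$, divide by $t$, and let $t\downarrow0$. By (3), $\nabla\mathcal B$ is a $\theta'$-contraction in the norm $\max_s|U(s)|/H(V_0^*(s))$. Letting the enlargement shrink to zero gives the stated modulus.

Let $U^*$ be the fixed point of $\nabla\mathcal B$, and put $W_t=V_0^*+tU^*$. By (3), $d(\mathcal B_tW_t,W_t)=o(t)$. Hence $d(V_t^*,W_t)\le o(t)/(1-\theta')$, so $U^*$ is the right derivative of $V_t^*$. The Q-values and the Boltzmann policy are then right differentiable, and the policy is positive. This completes the induction. ∎

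## 6 Examples

**Equal stakes.** Let $\alpha=\beta=\frac12$, $\lambda=1$ and $\Lambda=\{-r,r\}$ with $r>0$. Convergence holds in all games exactly when $r\ge2\gamma^2$. For $\gamma=0.9$ the threshold is $1.62$, so the natural two-sided hypothesis $|R^i|\ge1$ is not sufficient.

A simple failure occurs at $r=\gamma^2$. Let two states lead to each other, with rewards $r$ and $-r$. The iterates at the first state are $0,\gamma,0,\gamma,\dots$.

**Failure of the maximum norm.** As $\sigma_-\uparrow1$, we have $g+\gamma\underline v\to0$. The slope $f_g'(\underline v)=\alpha\gamma(g+\gamma\underline v)^{\alpha-1}$ then tends to infinity. Thus Theorem 1(b) covers operators whose maximum-norm Lipschitz constant on $I^{\mathcal S}$ is arbitrarily large.

**Impact of the reward scale.** Let $\Lambda$ contain both signs and omit $0$. For $c>0$, the set $c\Lambda$ is separated exactly when
$$c\ge\max\{\sigma_+^{1/(1-\alpha)},\ \sigma_-^{1/(1-\beta)}\}.$$
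So every such reward set has a critical scale. Convergence is geometric at and above this scale, and prediction is PSPACE-hard below it.

## 7 Conclusion

We found the exact family of reward sets for which CPT value iteration converges in all BRSMGs, and showed that its boundary separates geometric convergence from PSPACE-hardness. The criterion is a guarantee over all games with the given rewards, so a particular game may converge without it. We have not classified mixed rewards when $\alpha=1$ or $\beta=1$.

# Supplementary Material

## A One-Signed Rewards and Basic Bounds

**Proof of Theorem 1(a).** Let $\Lambda\subset[0,\infty)$. For $V\ge0$ and $K\ge1$, we have $R^i+\gamma KV\le K(R^i+\gamma V)$. So (C1) gives
$$\mathcal B(KV)\le K^\alpha\,\mathcal BV.\tag{4}$$

The sequence $V_m=\mathcal B^m0$ is nondecreasing. It is bounded by any $M>0$ with $(\max\Lambda+\gamma M)^\alpha\le M$, so it converges to a fixed point $V^*$.

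The supports of the $V_m$ increase, and each support determines the next. They are therefore constant from $n=|\mathcal S|$ on. Hence $V^*\le KV_n$ for some $K\ge1$. By (4),
$$V_m\le V^*\le K^{\alpha^{m-n}}V_m\qquad(m\ge n),$$
which gives the rate.

If $0\notin\Lambda$, then $\mathcal B$ maps $[0,\infty)^{\mathcal S}$ into $(0,\infty)^{\mathcal S}$. There, (4) and monotonicity make it an $\alpha$-contraction for the metric $\|\log V-\log W\|_\infty$. For losses, apply the same argument to $U\mapsto-\mathcal B(-U)$, with exponent $\beta$. ∎

**Bounds for mixed rewards.** Suppose that $\Lambda$ contains both signs. On $[0,\infty)$, the map $f_G$ is increasing, concave and sublinear, with $f_G(0)>0$. It therefore has a unique positive fixed point $\overline v$, with $f_G(x)>x$ on $[0,\overline v)$ and $f_G(x)<x$ on $(\overline v,\infty)$. Its iterates from any $x\ge0$ converge monotonically to $\overline v$. The mirror statements hold for $f_{-L}$ and $\underline v$.

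Every $f_r$ with $r\in\Lambda$ maps $I$ into itself. By (C1), the operators $\mathcal B$ and $\mathcal B_\pi$ preserve $I^{\mathcal S}$.

If $0\notin\Lambda$, put $A=g/\gamma$ and $B=\ell/\gamma$. Then $f_G(B)=\sigma_+B$ and $f_{-L}(-A)=-\sigma_-A$. It follows that:

- if $\sigma_+\le1$ then $\overline v\le\sigma_+B$, and if $\sigma_+>1$ then $\overline v>B$;
- if $\sigma_-\le1$ then $\underline v\ge-\sigma_-A$, and if $\sigma_->1$ then $\underline v<-A$.

## B Separated Rewards

Let $\Lambda$ be separated and let $J=(-A,B)$. For $x\in J$, condition (1) gives $f_r(x)\in(0,B)$ if $r>0$, and $f_r(x)\in(-A,0)$ if $r<0$. By (C1), $Q_V(s,a)\in J$ whenever $V\in J^{\mathcal S}$.

For $p,q>0$, the parallel sum is
$$p:q=\frac{pq}{p+q}=\min_{0\le t\le1}\big[t^2p+(1-t)^2q\big].$$
The second expression shows that it is monotone, positively homogeneous and superadditive in $(p,q)$. Define
$$h(x)=(A+x):(B-x),\qquad e(y)=\begin{cases}y:(B-y),&0<y<B,\\ (A+y):(-y),&-A<y<0.\end{cases}$$
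Thus $dx/h(x)$ is Hilbert's length element on $J$, and $dy/e(y)$ is Hilbert's length element on each of the two sides of $0$.

Let $\theta_0\le1$ denote the maximum in (2), and let $c=\min\{\frac{1-\alpha}{2\alpha B},\frac{1-\beta}{2\beta A}\}$.

**Lemma 1.** *Let $r\in\Lambda$, $x\in J$, $y=f_r(x)$ and $\chi=f_r'(x)h(x)$. Then $\chi\le\theta_0\,e(y)$ and $\chi+c\chi^2\le e(y)$.*

*Proof.* Suppose that $r>0$. Put $z=r+\gamma x$, $Z=r+\ell$ and $t=z/Z\in(0,1)$. Then $\gamma(A+x)\le z$ and $\gamma(B-x)=Z-z$. Hence $\gamma h(x)\le z:(Z-z)=z(1-t)$. Since $f_r'(x)=\alpha\gamma y/z$, we get
$$\chi\le\alpha y(1-t).$$
Also $y=t^\alpha Z^\alpha\le t^\alpha\sigma_+B$, so
$$e(y)=y(1-y/B)\ge y(1-\sigma_+t^\alpha).$$
Taylor's formula at $t=1$ gives $1-t^\alpha\ge\alpha(1-t)+\frac{\alpha(1-\alpha)}2(1-t)^2$.

Using only the linear term,
$$1-\sigma_+t^\alpha=(1-\sigma_+)+\sigma_+(1-t^\alpha)\ge(1-\sigma_++\alpha\sigma_+)(1-t).$$
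This proves the first claim. Using both terms and $\sigma_+\le1$,
$$e(y)\ge\alpha y(1-t)+\frac{1-\alpha}{2\alpha y}\big(\alpha y(1-t)\big)^2\ge\chi+c\chi^2 .$$

If $r<0$, put $z=|r|-\gamma x$, $Z=|r|+g$ and $t=z/Z$. Now $\gamma(B-x)\le z$, $\gamma(A+x)=Z-z$, $f_r'(x)=\beta\gamma|y|/z$ and $|y|\le t^\beta\sigma_-A$. The same computation applies with $(|y|,A,\beta,\sigma_-)$ in place of $(y,B,\alpha,\sigma_+)$. ∎

A *lottery* consists of finitely many outcomes with probabilities $p_j>0$, rewards $r_j\in\Lambda$ and continuation values $x_j\in J$. We write $y_j=f_{r_j}(x_j)$ and $f_j'=f_{r_j}'(x_j)$. We let $\rho_j$ be the decision weights of any ranking consistent with the $y_j$, and put $Q=\sum_j\rho_jy_j$.

**Lemma 2.** *For every lottery, $K:=\sum_j\rho_jf_j'h(x_j)$ satisfies $K\le\theta_0h(Q)$ and $K+cK^2/2\le h(Q)$.*

*Proof.* Each $e(y_j)$ is a parallel sum. Add their first arguments with weights $\rho_j$, and do the same for their second arguments. Superadditivity and (C2) give
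$$\sum_j\rho_je(y_j)\le(\rho^-A+Q):(\rho^+B-Q)\le(A+Q):(B-Q)=h(Q).$$
Now apply Lemma 1 with $\chi_j=f_j'h(x_j)$. For the second claim, Cauchy–Schwarz and $\sum_j\rho_j\le2$ give $\sum_j\rho_j\chi_j^2\ge K^2/2$. ∎

For a continuous $H:J\to(0,\infty)$, let $\Psi$ be a primitive of $1/H$, and set
$$d(V,W)=\max_s|\Psi(V(s))-\Psi(W(s))|.\tag{5}$$

**Lemma 3.** *Suppose that*
$$\sum_j\rho_jf_j'H(x_j)\le\theta H(Q)\tag{6}$$
*for every lottery whose probabilities are the nonzero entries of some $P(\cdot\mid s,a)$. Then $\mathcal B$ and every $\mathcal B_\pi$ are $\theta$-Lipschitz on $(J^{\mathcal S},d)$.*

*Proof.* Join $V$ to $W$ by the path $V_\tau$, $0\le\tau\le1$, along which each $\Psi(V_\tau(s))$ is affine. This path is $C^1$, and $|\dot V_\tau(s)|\le d(V,W)H(V_\tau(s))$.

Fix $(s,a)$. The function $Q(\tau)=Q_{V_\tau}(s,a)$ is Lipschitz by (C1). On the set of $\tau$ where a given ranking is consistent, it equals the $C^1$ function $\sum_j\rho_jf_{r_j}(x_j(\tau))$, with constant weights. The two derivatives agree at every non-isolated point of that set where $Q$ is differentiable. There are finitely many rankings, and each set has at most countably many isolated points. So (6) gives
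$$|\dot Q(\tau)|\le\theta\,d(V,W)\,H(Q(\tau))$$
for almost every $\tau$.

Integration yields $|\Psi(Q_V(s,a))-\Psi(Q_W(s,a))|\le\theta\,d(V,W)$. Since $\Psi$ is increasing, this bound survives maximization over $a$. ∎

On the boundary of (1), we have $\theta_0=1$ and $I$ has infinite Hilbert diameter. The next lemma resolves both difficulties.

**Lemma 4.** *Let $\kappa=\max(1-\alpha,1-\beta)$ and $q\in(0,1]$. There are $\eta>0$ and $\theta<1$ such that $H=h+\eta h^\kappa$ satisfies (6) for every lottery with all $p_j\ge q$.*

*Proof.* For a gain, $r+\gamma x\ge\gamma(A+x)\ge\gamma h(x)$, so $f_r'(x)\le\alpha\gamma^\alpha h(x)^{\alpha-1}$. For a loss, likewise, $f_r'(x)\le\lambda\beta\gamma^\beta h(x)^{\beta-1}$. Since $h\le\bar h:=(A+B)/4$, there is an $M$ such that $f_r'(x)h(x)^\kappa\le M$ for all $r\in\Lambda$ and $x\in J$.

Write $\mu=\mu(q)$ and $\nu=\max(\alpha,\beta)$. We claim that for some $\epsilon>0$, independent of the lottery, $\sum_j\rho_jf_j'\le\nu$ whenever $Q$ is within $\epsilon$ of an endpoint of $J$.

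Suppose that $B-Q\le\epsilon<\mu B$. If a loss were present, we would have $Q\le Bw^+(1-q)\le B-\mu B$, which is impossible. So all outcomes are gains and their weights sum to one. By (C3), each $y_j\ge B-\epsilon/\mu$. The slope is $f_j'=\alpha\gamma y_j^{1-1/\alpha}$. At $y_j=B$, this expression is at most $\alpha\ell/(G+\ell)<\alpha$, by (1). Thus $f_j'\le\alpha$ when $\epsilon$ is small.

Near $-A$, all outcomes are losses for the same reason. The slope is $\beta\gamma|y_j|(|y_j|/\lambda)^{-1/\beta}$, which at $|y_j|=A$ is at most $\beta g/(L+g)<\beta$. This proves the claim.

Fix such an $\epsilon$, and put $\zeta=\min(\epsilon/4,\,c\epsilon^2/32)$ and $\eta=\zeta/(4M)$.

*Case 1: $Q$ is within $\epsilon$ of an endpoint.* Hölder's inequality and Lemma 2 give
$$\sum_j\rho_jf_j'h(x_j)^\kappa\le K^\kappa\Big(\sum_j\rho_jf_j'\Big)^{1-\kappa}\le\nu^{1-\kappa}h(Q)^\kappa .$$
So the left side of (6) is at most $H(Q)-\eta(1-\nu^{1-\kappa})h(Q)^\kappa$. Since $H\le(\bar h^{1-\kappa}+\eta)h^\kappa$, inequality (6) holds with
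$$\theta_1=1-\frac{\eta(1-\nu^{1-\kappa})}{\bar h^{1-\kappa}+\eta}.$$

*Case 2: $Q$ is farther than $\epsilon$ from both endpoints.* Then $h(Q)\ge\epsilon/2$. If $K\le\epsilon/4$, then $h(Q)-K\ge\epsilon/4$. Otherwise Lemma 2 gives $h(Q)-K\ge c\epsilon^2/32$. So the left side of (6) is at most
$$h(Q)-\zeta+2M\eta\le H(Q)-\zeta/2 .$$
Hence (6) holds with $\theta_2=1-\zeta/(2\bar h+2\eta\bar h^\kappa)$.

Take $\theta=\max(\theta_1,\theta_2)$. ∎

**Proof of Theorem 1(b).** Suppose first that $\sigma_\pm<1$. Take $H=h$, so that $\Psi(x)=\log\frac{A+x}{B-x}$. By Lemmas 2 and 3, $\mathcal B$ is a $\theta_0$-contraction of the compact set $I^{\mathcal S}\subset J^{\mathcal S}$. Since $I\subset[-\sigma_-A,\sigma_+B]$, the diameter of this set is at most the logarithm in (2). Also $\|V-W\|_\infty\le\bar h\,d(V,W)$. Banach's theorem gives a unique fixed point $V^*\in I^{\mathcal S}$ and the bound (2).

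If $\max(\sigma_+,\sigma_-)=1$, take $H$ from Lemma 4. The function $1/H\le h^{-\kappa}/\eta$ is integrable on $J$, so $\Psi$ extends to a homeomorphism of $[-A,B]$ onto a compact interval. By continuity, the estimate of Lemma 3 extends to $[-A,B]^{\mathcal S}\supset I^{\mathcal S}$. As $H$ is bounded, Banach's theorem again gives a unique fixed point in $I^{\mathcal S}$ and the stated bound.

Now let $V_0$ be arbitrary, and choose $M\ge\max(\|V_0\|_\infty,\overline v,-\underline v)$. The sequence $\mathcal B^m(M\mathbf 1)$ is nonincreasing and lies between $\underline v$ and $f_G^m(M)$. Its limit is a fixed point in $I^{\mathcal S}$, so it equals $V^*$. Similarly, $\mathcal B^m(-M\mathbf 1)$ increases to $V^*$. These two sequences enclose $V_m$. This proves convergence from every start, and hence uniqueness in $\mathbb R^{\mathcal S}$.

Finally, consider any policy. Its finite-horizon values $\mathcal B_{\pi_0}\cdots\mathcal B_{\pi_{m-1}}0$ form a Cauchy sequence, because all $\mathcal B_\pi$ are $\theta$-contractions of the same bounded metric space. They are at most $\mathcal B^m0$, so their limit is at most $V^*$. A greedy rule $\pi$ satisfies $\mathcal B_\pi V^*=V^*$, so $\mathcal B_\pi^m0\to V^*$. ∎

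## C All Other Reward Sets

Let $\Lambda$ be neither one-signed nor separated. Choose $r=0$ if $0\in\Lambda$. Otherwise choose $r=-\ell$ if $\sigma_+>1$, and $r=g$ if not. By Section A,
$$x^*:=-r/\gamma\in(\underline v,\overline v),\qquad f_r(x)=u(\gamma(x-x^*)).$$
Throughout this section, $V_m=\mathcal B^m0\in I^{\mathcal S}$, and we call $m$ the *time*.

### C.1 The Building Block

Give agent $i$ one action. Give the opponent $N$ actions, the constant reward $G$, and a uniform level-$0$ policy. All of the opponent's Q-values coincide, so it plays uniformly at every level. By assigning several opponent actions to the same outcome, we can give agent $i$ any outcome probabilities that are multiples of $1/N$. It therefore suffices to use finitely many rational probabilities.

Let $\top$ and $\bot$ be absorbing states with rewards $G$ and $-L$. Their values $\overline v_m=f_G^m(0)$ and $\underline v_m=f_{-L}^m(0)$ converge strictly monotonically to $\overline v_\infty:=\overline v$ and $\underline v_\infty:=\underline v$.

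For a small $\epsilon>0$, a *node* with parameter $p\in[0,1-\epsilon]$ is a state with the following outcomes.

| Probability | Reward | Successor |
|---|---|---|
| $\epsilon/2$ | $r$ | $s_1$ |
| $\epsilon/2$ | $r$ | $s_2$ |
| $p$ | $G$ | $s^+$ |
| $1-\epsilon-p$ | $-L$ | $s^-$ |

Write its value at time $m+1$ as $F_p(V_m(s_1),V_m(s_2);V_m(s^+),V_m(s^-))$. The function $F$ is jointly continuous and nondecreasing in the four values. It is symmetric and strictly increasing in the first two.

As $\epsilon\to0$ and $n\to\infty$, we have $F_0(x,x';\overline v_n,\underline v_n)\to\underline v$ and $F_{1-\epsilon}(x,x';\overline v_n,\underline v_n)\to\overline v$, uniformly for $x,x'\in I$. We can therefore fix a rational $\epsilon$, a number $\delta_0>0$ and an integer $n_0\ge1$ such that
$$F_0(x,x';\overline v_n,\underline v_n)<x^*-2\delta_0,\qquad F_{1-\epsilon}(x,x';\overline v_n,\underline v_n)>x^*+2\delta_0\tag{7}$$
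for all $x,x'\in I$ and $n_0\le n\le\infty$. We abbreviate $F_p(x,x')=F_p(x,x';\overline v,\underline v)$ and $\mu=\mu(\epsilon)$.

By (7), some $p^*$ satisfies $F_{p^*}(x^*,x^*)=x^*$. Let $\phi(x)=F_{p^*}(x,x)$, a nondecreasing map of $I$ into itself. The utility $f_r(x)$ lies between the other two utilities, $\underline v$ and $\overline v$. Hence
$$\phi(x)=x^*+c^\pm u(\gamma(x-x^*)),$$
where $c^\pm>0$ are constants and the sign is that of $x-x^*$.

For $b>0$ and $0<\nu<1$, the iterates of $t\mapsto bt^\nu$ converge to $b^{1/(1-\nu)}$ from every $t>0$. So there are points $x_0<x^*<x_1$ in $I$ such that $\phi^n\to x_0$ on $[\underline v,x^*)$ and $\phi^n\to x_1$ on $(x^*,\overline v]$. By monotonicity, the convergence is uniform outside any neighborhood of $x^*$.

Since $\alpha<1$, we can fix $\delta\in(0,\delta_0)$ such that
$$x_0<x^*-\delta,\qquad x_1>x^*+\delta,\qquad \mu\cdot(\gamma t)^\alpha\ge6t\quad(0<t\le\delta).\tag{8}$$
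A state *reads* $0$ at time $m$ if its value is at most $x^*-\delta$. It *reads* $1$ if its value is at least $x^*+\delta$.

### C.2 Timers and Gates

The iteration starts at zero, so the game itself must load the input of the computation. The next lemma provides the signals that do this.

**Lemma 5.** *For every sufficiently large $n$, there are two finite constructions with rational probabilities. One contains a state that reads $0$ at time $n$ and $1$ at all later times (a rising timer). The other contains a state that reads $1$ at time $n$ and $0$ at all later times (a falling timer).*

*Proof.* Call $s$ an *$(n,t)$-timer* if $V_n(s)\le x^*-t$ and $V_m(s)\ge x^*+t$ for all $m>n$.

Let $s^{(n)}$ be a state from which the game pays $-L$ for $n$ steps and then enters $\top$. Then $V_n(s^{(n)})=\underline v_n$, and $V_m(s^{(n)})=f_{-L}^n(\overline v_{m-n})\ge\underline v_n$ for $m>n$.

Suppose that $n\ge n_0$, that $0<t\le\delta$, and that a state $s$ satisfies
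$$f_r(V_m(s))\ge f_r(V_n(s))+3t/\mu\qquad\text{for all }m>n.\tag{9}$$
Form a node $s'$ with $s_1=s_2=s$, $s^+=\top$ and $s^-=s^{(n)}$. By (7) and continuity, some rational $p$ gives
$$V_{n+1}(s')\in(x^*-2t,\,x^*-t).$$
At each time $m>n$, the values of $\top$ and $s^{(n)}$ are at least their values at time $n$. So (9) and (C3) give $V_{m+1}(s')\ge V_{n+1}(s')+3t$. Thus $s'$ is an $(n+1,t)$-timer.

Condition (9) holds for $s=\top$, $n=n_0$ and a small enough $t$, because $\overline v_m$ is strictly increasing. This produces a first timer.

For any $(n,t)$-timer $s$ with $t\le\delta$, and any $m>n$, (8) gives
$$f_r(V_m(s))-f_r(V_n(s))\ge u(\gamma t)-u(-\gamma t)\ge(\gamma t)^\alpha\ge6t/\mu .$$
So an $(n,t)$-timer yields an $(n+1,\min(2t,\delta))$-timer. Repeating this step gives $(n,\delta)$-timers for all large $n$.

For falling timers, start from $s=\bot$ and use $s^-=\bot$. Take for $s^+$ a state that pays $G$ for $n$ steps and then enters $\bot$. Its value is $\overline v_n$ at time $n$ and at most $\overline v_n$ afterwards. Replace (9) by $f_r(V_m(s))\le f_r(V_n(s))-3t/\mu$, and choose $p$ so that $V_{n+1}(s')\in(x^*+t,\,x^*+2t)$. The same estimates apply. ∎

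**Lemma 6.** *There are integers $D$ and $n_1$, and finite AND and OR gates made of nodes with rational parameters, with the following property. If the two input states read bits $a,b$ at a time $m\ge n_1$, then the output state reads $a\wedge b$, respectively $a\vee b$, at time $m+D$. Moreover, one input reading $0$ forces the AND output to read $0$, whatever the value of the other input. Likewise, one input reading $1$ forces the OR output to read $1$.*

*Proof.* By (7), we can choose $p$ so that the average of $F_p(x_0,x_1)$ and $F_p(x_1,x_1)$ equals $x^*$. By symmetry and strict monotonicity, $F_p(x_a,x_b)$ is then above $x^*$ if $a\wedge b=1$, and below $x^*$ otherwise. It follows that
$$\phi^n\big(F_p(\phi^n(x),\phi^n(x'))\big)\longrightarrow x_{a\wedge b},\tag{10}$$
uniformly over all $x,x'\in I$ that read $a,b$. For OR, use instead the average of $F_p(x_0,x_0)$ and $F_p(x_0,x_1)$.

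By (8), we can fix one $n$ for which both compositions read correctly with a positive margin. Realize each composition by $D=2n+1$ layers of nodes with $s^+=\top$ and $s^-=\bot$.

Only finitely many continuous maps on compact sets are composed. So the readings remain correct when we replace the parameters by sufficiently close rationals. They also remain correct when each layer uses $(\overline v_{m'},\underline v_{m'})$ in place of $(\overline v,\underline v)$, for any times $m'\ge n_1$, provided $n_1$ is large.

For the last two claims, move the other input to $\overline v$ (for AND) or to $\underline v$ (for OR), and use monotonicity. ∎

### C.3 Simulation of Circuits

Choose $n_2\ge n_1$ large enough for Lemma 5. Fix the two gates, and fix rising and falling timers for the $D$ times $n_2,\dots,n_2+D-1$. Let $N$ be a common denominator of all their probabilities. These choices depend only on $\Lambda$ and the model parameters.

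**Lemma 7.** *Given a Boolean circuit for a map $\Phi:\{0,1\}^q\to\{0,1\}^q$ and an input $z$, one can construct in polynomial time a game of the form in Theorem 2, integers $T'$ and $E\ge1$, and $q$ states with the following property. For every $j\ge0$, these states read $\Phi^j(z)$ at all times $m$ with $T'+jE\le m<T'+(j+1)E$.*

*Proof.* Represent each bit by two wires that carry the bit and its complement. De Morgan's laws give an AND/OR circuit that maps the encoding of any $y$ to the encoding of $\Phi(y)$. Pad this circuit with gates $a\wedge a$ so that it is layered, with all outputs in the last layer. If it has $d_0$ layers, put $E=(d_0+1)D$.

Passing a timer through a gate $a\wedge a$ delays it by $D$. From the fixed timers we thus obtain rising and falling timers for each of the times $n_2,\dots,n_2+E-1$.

Feed the rising timers into an AND tree whose leaves all have the same depth. By Lemma 6, there is a time $T$ such that its root $Z_0$ reads $0$ at times $T,\dots,T+E-1$, and reads $1$ at all later times. Feed the falling timers into an OR tree of the same shape. From time $T$ on, its root $Z_1$ reads the complement of $Z_0$.

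Add one more layer to the circuit, called the *register*. If a wire carries $0$ in the encoding of $z$, its register gate is the AND of the corresponding circuit output with $Z_0$. If it carries $1$, its register gate is the OR of that output with $Z_1$. Use the outputs of the register as the inputs of the circuit.

Put $T'=T+D$. At times $T',\dots,T'+E-1$, the states $Z_0$ and $Z_1$ force the register to read the encoding of $z$.

Now let $m\ge T'+E$. At time $m-D$, the state $Z_0$ reads $1$ and $Z_1$ reads $0$. So if the register reads the encoding of $y$ at time $m-E$, it reads the encoding of $\Phi(y)$ at time $m$. Induction on $j$ proves the claim, with the $q$ uncomplemented register outputs as the required states.

The game consists of polynomially many copies of fixed components, so it can be built in polynomial time. ∎

**Proof of Theorem 1(c).** Apply Lemma 7 with $q=1$ and $\Phi(z)=1-z$. The resulting state $s$ satisfies
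$$\liminf_mV_m(s)\le x^*-\delta<x^*+\delta\le\limsup_mV_m(s).$$
The monotone sequences $\mathcal B^m(\underline v\mathbf 1)$ and $\mathcal B^m(\overline v\mathbf 1)$ enclose $V_m$. Their limits solve the Bellman equation and differ by at least $2\delta$ at $s$. The opponent plays uniformly at every level, so these conclusions hold for every $k\ge1$. ∎

**Proof of Theorem 2.** Take a language in PSPACE and a deterministic polynomial-space machine that decides it. For a given input, encode the machine's configurations by bit strings of polynomial length, with one bit marking the accepting state. Let $z$ be the initial configuration. Let $\Phi$ perform one step of the machine and leave halting configurations fixed. A circuit for $\Phi$ can be built in polynomial time.

Apply Lemma 7, and let $s$ be the state that carries the accepting bit. For all large $m$, this state reads $1$ if the machine accepts and $0$ if it rejects. This is a polynomial-time reduction to the promise problem. ∎
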